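# Limits of Pathology-Free Policy Evaluation in Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Approximate policy iteration can oscillate, or stop at a policy that depends on its starting point. We ask when both failures can be excluded for all Markovian decision problems on a given finite state space. Improvement is one-step greedy, and the evaluation of a policy may be any function of its transition matrix and one-stage costs, with no linearity or continuity assumed. We show that at every discount factor, a rule that avoids both failures must solve, up to additive constants, a one-step equation $J=MT_\mu J$ with $M$ independent of the policy. Suppose further that the rule uses linear state features, including a constant, and is exact whenever the cost vector is representable. For average cost problems, and for discount factors above a threshold that depends on the features, such a rule exists if and only if the convex hull of the feature vectors is a simplex. In the average cost case, every such rule that is linear in the costs is an aggregation method. For rules that are symmetric under a change of sign of the costs, these conclusions follow from the absence of oscillation alone.**

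## I. Introduction

This paper asks which policy evaluation methods, and which features, can make approximate policy iteration reliable. We consider a Markovian decision problem (MDP) with $n$ states. A policy $\mu$ has transition matrix $P_\mu$, one-stage cost vector $g_\mu$, and Bellman mapping
$$T_\mu J=g_\mu+\alpha P_\mu J.$$
The problem is discounted when $\alpha<1$, and $\alpha=1$ corresponds to the average cost criterion. Each iteration computes an approximate solution of the Bellman equation of the current policy, usually in a subspace $S$ spanned by features, and moves to a policy that is greedy for that solution.[1]

Two things can go wrong even without simulation noise. The policies may cycle, or there may be several policies at which the method stops. Examples are given in [BeT96], [DeV00], [Ber10], and [YoS20]. Bertsekas [Ber10] proposed oscillation as the reason for the poor scores of temporal difference (TD) methods in tetris. He also proved that it cannot occur if policies are evaluated by solving
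$$J=MT_\mu J, \tag{1}$$
where $M$ is monotone and independent of $\mu$, and the iterates of $MT_\mu$ converge to a unique fixed point (see also [Ber11], [Ber18]). The main example is aggregation, which admits only special features. This leaves open whether some other evaluation method could be equally reliable with general features.

We answer this question for all methods that assign a vector to the pair $(P_\mu,g_\mu)$. Call such a method *regular* if neither failure occurs on any MDP, and *exact on $S$* if it takes values in $S$ and recovers every cost vector that lies in $S$. We assume that $S$ contains the constant vectors. Our main results are as follows.

(a) *The form (1) is necessary.* For each $\alpha\in(0,1]$, every regular method is given by Eq. (1), up to constants, with $M$ independent of the policy (Prop. 2). Consequently, on-policy TD($\lambda$), regression, and Bellman error minimization can oscillate for every $\alpha<1$ and every $S$ with $1<\dim S<n$ (Prop. 3).

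(b) *The restriction on the features is necessary.* For all $\alpha$ in an interval $[\bar\alpha,1]$, where $\bar\alpha<1$ depends on $S$, a regular method that is exact on $S$ exists if and only if the convex hull of the feature vectors is a simplex. The same condition is necessary for the tangent spaces of a smooth nonlinear architecture (Props. 1, 4, and 7).

(c) *Monotonicity is necessary.* For $\alpha=1$, the regular exact methods that are linear in the costs are, up to constants, precisely the aggregation methods with representative states. When $\dim S\ge3$, this extends to nonlinear methods that commute with cost shaping (Prop. 5).

The closest earlier necessity result that we know is that of Hutter, Yang-Zhao, and Majeed [HYM19]. It gives a condition on the features for linear projected equations to identify the cost of a single policy, and does not involve policy improvement. Convergence has also been obtained by softening the improvement step [KaL02], [PeP02], which is outside our framework, and by using one-sided Bellman inequalities [PeZ11], [ETB25], which we discuss in Section VI.

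Section II gives the definitions, and Section III proves (a). Section IV treats the average cost case of (b) and (c), and Section V passes to discounted problems and nonlinear architectures.

[1] Vectors are columns, a prime denotes transposition, and $e=(1,\ldots,1)'$. We write $\max J$ and $\min J$ for the extreme components of $J$, and $\|J\|=\max J-\min J$ for the span seminorm. The notation $J\equiv\bar J$ means that $J-\bar J$ is a multiple of $e$.

## II. Policy Evaluation Rules

Fix $n\ge2$ and $\alpha\in(0,1]$. A *control* is a pair $u=(c,p)$, where $c$ is an expected one-stage cost and $p$ is a distribution of the next state. An MDP specifies a finite nonempty set of controls at each state, and $T$ denotes the componentwise minimum of its mappings $T_\mu$. We require all components of $p$ to be positive, so none of the failures below is caused by unreachable states.

An *evaluation rule* is any function that assigns a vector $E(P,g)\in\Re^n$ to each positive stochastic matrix $P$ and each $g\in\Re^n$. We write $E(\mu)$ for $E(P_\mu,g_\mu)$. The rule may depend on $\alpha$ and on the features in any way, but it does not see the unused controls or the earlier iterations.

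We write $\mu\to\bar\mu$ if at every state $i$, the control $\bar\mu(i)$ is the unique minimizer of $c+\alpha p'E(\mu)$. This relation is unaffected by adding a constant to $E(\mu)$. A *failure* is either of the following:

(a) An *oscillation* $\mu^1\to\cdots\to\mu^m\to\mu^1$ among $m\ge2$ distinct policies.

(b) Two distinct *stable* policies, $\mu\to\mu$ and $\nu\to\nu$.

Neither involves ties. The rule is *regular* if it has no failure on any MDP. A failure is *short* if the MDP has at most three controls per state and, in case (a), $m\le4$.

A rule is *odd* if $E(P,-g)\equiv-E(P,g)$. For an odd rule, (b) produces (a): keep only the controls used by $\mu$ and $\nu$, and negate their costs. All comparisons are reversed, so $\mu\to\nu\to\mu$. Thus *an odd rule is regular if and only if it never oscillates.*

Let $S\subset\Re^n$ be a set that is closed under addition of constants. The rule is *exact on $S$* if it takes values in $S$, and $E(\mu)\equiv J$ whenever $J\in S$ and $T_\mu J\equiv J$. For $\alpha<1$, this says that the true cost vector $J_\mu$ is recovered, up to a constant, whenever it belongs to $S$.

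Unless stated otherwise, $S$ is an $s$-dimensional subspace containing $e$. Complete $e$ to a basis, and let $\phi(i)\in\Re^{s-1}$ collect the other basis functions at state $i$. Thus $S$ consists of the affine functions of $\phi(i)$. The *feature polytope* is
$$K=\operatorname{conv}\{\phi(1),\ldots,\phi(n)\}.$$
It has dimension $s-1$, and is determined by $S$ up to an affine change of coordinates. For a vertex $x$ of $K$, let $I_x=\{i\mid\phi(i)=x\}$.

Suppose that $K$ is a simplex, and let row $i$ of the $n\times s$ matrix $\Phi$ contain the barycentric coordinates of $\phi(i)$. For each vertex $x$, choose a function $D_x:\Re^n\mapsto\Re$ with $D_x(0)=0$ and
$$\min_{I_x}(y-\bar y)\le D_x(y)-D_x(\bar y)\le\max_{I_x}(y-\bar y),\qquad\forall\ y,\bar y. \tag{2}$$
The corresponding *aggregation rule* solves $J\equiv\Phi D(T_\mu J)$, where $D$ has components $D_x$. A linear $D_x$ satisfies Eq. (2) exactly when it is the expectation under a distribution on $I_x$. We then have aggregation with representative states, which includes hard aggregation [Gor95], [TsV96]. The following sufficiency result is essentially that of [Ber10].

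**Proposition 1.** *If $K$ is a simplex, then for every $\alpha\in(0,1]$ each aggregation rule is well defined up to constants, regular, and exact on $S$.*

*Proof:* The mapping $M=\Phi D$ is monotone, commutes with addition of constants, is nonexpansive in the span seminorm, and is the identity on $S$. Since the transition probabilities are positive, $T_\mu$ and $T$ are span contractions ([Put94], Section 6.6). Hence $MT_\mu$ and $MT$ have unique fixed points modulo constants, and exactness follows. The evaluation of a stable policy is the fixed point of $MT$, so there is at most one stable policy.

For $\alpha<1$, $MT_\mu$ is a sup-norm contraction, and oscillation is excluded by the result of [Ber10] quoted in Section I. For $\alpha=1$, let $\mu\to\bar\mu$, with $MT_\mu J=J+\gamma e$ and $MT_{\bar\mu}\bar J=\bar J+\bar\gamma e$. Put $d=\bar J-J$. Applying $M$ to $T_{\bar\mu}\bar J\le T_\mu J+\max(P_{\bar\mu}d)\,e$ gives
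$$\bar\gamma-\gamma\le\max(P_{\bar\mu}d)-\max d.$$
So either $\bar\gamma<\gamma$, or $d\equiv0$ and $\bar\mu$ is stable. This excludes oscillation. $\square$

## III. Policy Independence

A regular rule turns out to be determined by what it does on the single chain whose successive states are independent and uniformly distributed.

**Proposition 2.** *Let $\alpha\in(0,1]$. Suppose that $E$ has no failure on MDPs in which one state has at most three controls and every other state has one. Define $My$ by $My\equiv E(ee'/n,y)$ and $e'My=0$. Then for every policy $\mu$, Eq. (1) has a unique solution $J$, and $J\equiv E(\mu)$. Moreover, for all $y,\bar y\in\Re^n$, with $d=My-M\bar y$,*
$$\max(y-\bar y)\ge\alpha\max d\quad\text{or}\quad\min(y-\bar y)\le\alpha\min d. \tag{3}$$

*Proof:* Fix a state, and fix the controls at all other states. Let $J_u$ be the evaluation obtained when $u$ is used at the chosen state. For $u=(c,p)$ and $v=(t,q)$, put
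$$F(u,v)=t-c+\alpha(q-p)'J_u.$$
Consider the MDP with controls $u$ and $v$. If $F(u,v)$ and $F(v,u)$ are both negative, it oscillates. If both are positive, it has two stable policies. Therefore
$$F(u,v)\,F(v,u)\le0. \tag{4}$$

*Step 1: The evaluation is continuous in the cost, modulo constants.* Let $u=(c,p)$ and $\bar u=(\bar c,p)$ with $c<\bar c$. We claim that for every positive distribution $q$,
$$\alpha(q-p)'(J_{\bar u}-J_u)\le\bar c-c.$$
Otherwise we can choose $t$ so that $v=(t,q)$ satisfies $F(u,v)<0<F(\bar u,v)$. Equation (4) then gives $F(v,u)\ge0\ge F(v,\bar u)$, whereas $F(v,\bar u)-F(v,u)=\bar c-c>0$. This proves the claim. Letting $q$ concentrate on a largest component of $J_{\bar u}-J_u$, we obtain
$$\alpha(\min p)\,\|J_{\bar u}-J_u\|\le\bar c-c.$$

*Step 2: Ties are symmetric.* Suppose that $F(u,v)=0$, and let $v_\epsilon$ be $v$ with $\epsilon$ added to its cost. Then $F(u,v_\epsilon)=\epsilon$, so $\epsilon F(v_\epsilon,u)\le0$ for both signs of $\epsilon$. By Step 1, $F(v,u)=0$. Thus $F(u,v)$ and $F(v,u)$ either both vanish or have opposite signs.

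*Step 3: Tied controls have the same evaluation.* Suppose that $F(u,v)=0$ and $J_u\not\equiv J_v$. For a third control $w$, the difference $F(u,w)-F(v,w)$ does not depend on the cost of $w$, and is a nonconstant affine function of its distribution. Choose the distribution so that the difference is nonzero. By Step 2 we may exchange $u$ and $v$, and so assume that it is positive. Choose the cost of $w$ so that
$$F(v,w)<0<F(u,w).$$
Now lower the cost of $v$ slightly. This makes $F(u,v)<0$ and, by Step 1, preserves the displayed inequalities. Step 2 gives $F(v,u)>0$, $F(w,v)>0$, and $F(w,u)<0$. The MDP with these three controls has the oscillation $u\to v\to w\to u$, a contradiction.

*Step 4: The fixed point equation.* Applying Step 3 to one state at a time, we obtain, for any two policies,
$$E(\mu)\equiv J\ \text{ and }\ T_\nu J=T_\mu J\quad\Longrightarrow\quad E(\nu)\equiv J.$$
Let $e'J=0$, and let $\nu$ have transition matrix $ee'/n$ and cost vector $T_\mu J$. Then $T_\nu J=T_\mu J$. Hence $E(\mu)\equiv J$ if and only if $E(\nu)\equiv J$, that is, if and only if $J=MT_\mu J$. Every solution of Eq. (1) satisfies $e'J=0$, so the first assertion follows.

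If Eq. (3) fails, every component of $y-\bar y$ lies strictly between $\alpha\min d$ and $\alpha\max d$. Then $d\ne0$, and $y-\bar y=\alpha Pd$ for some positive stochastic matrix $P$. With
$$g=y-\alpha PMy=\bar y-\alpha PM\bar y,$$
both $My$ and $M\bar y$ solve $J=M(g+\alpha PJ)$, contradicting uniqueness. $\square$

Step 3 is analogous to the observation in utility theory that the indifference hyperplanes of a transitive preference cannot cross [Dek86], [Fis88]. Equation (3) is a nonlinear relative of the uniqueness criterion in [HYM19].

We now apply Prop. 2 to the standard methods. Let $\alpha<1$, let $\xi$ be a positive distribution, and let $\perp_\xi$ denote orthogonality in the $\xi$-weighted Euclidean inner product. The weights are *on-policy* if $\xi$ is the invariant distribution of $P_\mu$. The TD($\lambda$) solution, also computed by LSTD($\lambda$) and LSPE($\lambda$), is the vector $J\in S$ with
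$$(I-\alpha\lambda P_\mu)^{-1}(T_\mu J-J)\perp_\xi S.$$
It exists and is unique for on-policy weights [TsV97]. For $\lambda=1$ and any weights, it is the least squares fit to $J_\mu$. The Bellman error method minimizes the weighted Euclidean norm of $T_\mu J-J$ over $S$.

**Proposition 3.** *Let $\alpha\in(0,1)$ and $1<s<n$. Each of the following rules has an oscillation of length two or three on an MDP with a single controlled state: on-policy TD($\lambda$), for any $\lambda\in[0,1]$; least squares fit with fixed weights; and the Bellman error method with fixed or on-policy weights.*

*Proof:* These rules are linear in $g$, hence odd, and map $\Re^n$ onto $S$. Suppose that one of them has no such oscillation. By Prop. 2, the subspace
$$N=\{g\mid E(P,g)\equiv0\}=\{g\mid Mg=0\}$$
does not depend on $P$. It contains $e$ and has dimension $n-s+1$.

Let $\xi$ be the fixed weights, or any positive distribution in the on-policy case. Given $w\ne0$ with $\xi'w=0$, choose $b$ with $b'e=0$ and $b'w=1$. For all small $a$ with $\xi'a=0$, the matrix $P_a=e\xi'+ab'$ is positive and stochastic, has invariant distribution $\xi$, and satisfies $P_aw=a$.

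For TD($\lambda$) with $\lambda>0$, including the least squares fit, take $w\perp_\xi S$. Then $N$ contains $(I-\alpha\lambda P_a)w=w-\alpha\lambda a$ for all these $a$. Together with $e$ these vectors span $\Re^n$, so $s=1$.

For the Bellman error method, take $w\in S$. By the normal equations, $N\perp_\xi(I-\alpha P_a)w=w-\alpha a$ for all these $a$. Hence $N$ consists of the constants, and $s=n$.

For on-policy TD(0), take $P=e\xi'$. Then $N$ contains the vector with components $w_i/\xi_i$, for every $w\in S^\perp$ and every $\xi$. So $N$ contains all vectors supported on $U$, the union of the supports of the vectors in $S^\perp$. Since $S^\perp$ is nonzero and orthogonal to $e$, we have $|U|\ge n-s+1$. Thus $N$ consists exactly of the vectors supported on $U$. As $e\in N$, we obtain $s=1$.

Each case contradicts $1<s<n$. $\square$

The next section rests on one more consequence of Eq. (3). Suppose that $E$ satisfies the hypothesis of Prop. 2 and is exact on a set $S$, not necessarily a subspace. Then
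$$\alpha\|E(\mu)-J\|\le\|T_\mu E(\mu)-J\|,\qquad\forall\ J\in S. \tag{5}$$
Indeed, exactness gives $M(J+\gamma e)=MJ\equiv J$ for all $\gamma$. If $\|y-J\|<\alpha\|My-MJ\|$ for some $y$, then Eq. (3) would fail for $\bar y=J+\gamma e$ and a suitable $\gamma$. Equation (5) follows by taking for $y$ the image under $T_\mu$ of the solution of Eq. (1).

## IV. Conditions on the Features

In this section $\alpha=1$. Equation (5) then says that $E(\mu)$ is a best coapproximation of $T_\mu E(\mu)$, a notion that goes back to [FrF72]. In terms of the residual $\rho=T_\mu E(\mu)-E(\mu)$, it reads
$$\|d\|\le\|d+\rho\|,\qquad\forall\ d\in S. \tag{6}$$

Call two distinct vertices $x,z$ of $K$ *opposite* if some linear function on $K$ has its unique maximum at $x$ and its unique minimum at $z$. Let $d$ be a large multiple of that function, evaluated at the feature vectors. Then $\|d+\rho\|=\|d\|+\max_{I_x}\rho-\min_{I_z}\rho$. Hence Eq. (6) implies
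$$\max_{I_x}\rho\ge\min_{I_z}\rho\qquad\text{for all opposite }x,z. \tag{7}$$
In particular, if $\rho$ is constant on each set $I_x$, it has equal values at opposite vertices.

These equalities will leave only two possible shapes for $K$. The following example eliminates one of them.

*Example 1:* Let $K$ be the unit $\ell_1$ ball in $\Re^m$, where $m\ge2$. We show that every rule with values in $S$ that satisfies Eq. (6) oscillates.

For $J\in S$, the quantity $p'J$ depends on $p$ only through the mean feature vector $\sum_jp_j\phi(j)$. Every interior point of $K$ is the mean of a positive distribution, so we may specify controls by their costs and means. We display only the first two coordinates, the others being zero. Let $R$ be the rotation $(r_1,r_2)\mapsto(-r_2,r_1)$, and let $x_j=R^j(1,0)$, with indices modulo 4. Every state in $I_{x_j}$ has two controls:
$$A:\ \text{cost }0,\ \text{mean }R^j(3/5,-1/5),\qquad B:\ \text{cost }11/5,\ \text{mean }R^j(0,4/5).$$
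Every other state has one control, with cost $0$ and mean $0$. The policy $\mu^k$ uses $B$ on $I_{x_k}$ and $A$ on the other three sets.

Write its evaluation as $J(i)=\phi(i)'r$, omitting the constant. Let $Q(x)$ be the value of $T_{\mu^k}J$ on $I_x$. The vertices $x$ and $-x$ are opposite, so Eq. (7) requires
$$x'r=\tfrac12\big(Q(x)-Q(-x)\big)$$
for each coordinate vector $x$. The right side defines a sup-norm contraction of $r$ with modulus at most $4/5$, so the system has a unique solution. We claim that it is $r=R^k(2,1)$. For this $r$, the values at $x_j$ depend only on $k-j$:

| $k-j$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $J$ | $2$ | $-1$ | $-2$ | $1$ |
| $c+p'J$ for $A$ | $1$ | $-1$ | $-1$ | $1$ |
| $c+p'J$ for $B$ | $3$ | $19/5$ | $7/5$ | $3/5$ |
| residual under $\mu^k$ | $1$ | $0$ | $1$ | $0$ |

The residuals at $x_j$ and $-x_j$ agree, and those at the remaining vertices vanish, which proves the claim. Control $B$ is strictly preferred when $j=k+1$, and $A$ is strictly preferred otherwise. Hence $\mu^0\to\mu^1\to\mu^2\to\mu^3\to\mu^0$.

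**Proposition 4.** *Let $\alpha=1$. If $K$ is not a simplex, every rule that is exact on $S$ has a short failure.*

*Proof:* Suppose that $E$ is exact on $S$ and has no short failure. We may assume that $s\ge2$.

Let $y$ be any real function on the vertices. Take $P=ee'/n$, and let $g$ equal $y(x)$ on each $I_x$. The residual is constant on each $I_x$, so Eq. (7) yields a vector $r$ such that
$$y(x)-y(z)=r'(x-z) \tag{8}$$
for all opposite $x,z$.

Join opposite vertices by edges, and let $C_1,\ldots,C_L$ be the connected components of this graph. Each has at least two vertices, because a generic linear function that is maximized at a given vertex has a unique minimum. Equation (8) extends to any two vertices of one component. Choose a base vertex in each component. Since $y$ is arbitrary, the differences between the remaining vertices and their base vertices are linearly independent. Thus each $C_a$ is affinely independent, and the subspaces $W_a=\operatorname{span}(C_a-C_a)$ form a direct sum.

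A linear function with a unique maximum on $K-K$ has a unique maximum and a unique minimum on $K$. So every vertex of $K-K$ is a difference of opposite vertices. It follows that
$$\Re^{s-1}=W_1\oplus\cdots\oplus W_L.$$
A vector in $W_a$ has a unique representation $\sum_{x\in C_a}t_xx$ with $\sum_xt_x=0$. Define its norm to be $\frac12\sum_x|t_x|$, which is at least $\max_xt_x$. Define a norm $|\cdot|$ on $\Re^{s-1}$ by adding these norms. Every vertex of $K-K$ has norm one, so $|x-z|\le1$ for all $x,z\in K$.

If $L=1$, then $K$ is a simplex. Suppose that $L\ge2$, and take two components $C_a,C_b$, with centroids $m_a,m_b$. Write $m_a-m_b=\sum_lw_l$ with $w_l\in W_l$. For all $x\in C_a$ and $z\in C_b$,
$$|x-m_a+w_a|+|z-m_b-w_b|+\sum_{l\ne a,b}|w_l|=|x-z|\le1.$$
Let $t_x$ be the coefficients of $w_a$, and choose $x$ to maximize $t_x$. The first term is then at least $1-1/|C_a|+\max_xt_x$. This number is at least $1/2$, with equality only if $|C_a|=2$ and $w_a=0$. The same argument applies to the second term. Therefore $|C_a|=|C_b|=2$ and all $w_l$ vanish.

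So the components are pairs with a common midpoint and linearly independent directions. After an affine change of coordinates, $K$ is the unit $\ell_1$ ball in $\Re^L$. Example 1 now gives a short failure, a contradiction. Hence $K$ is a simplex. $\square$

We next identify the regular rules. Say that $E$ *commutes with shaping* if
$$E(P,\,g+J-PJ+\gamma e)\equiv E(P,g)+J,\qquad\forall\ J\in S,\ \gamma\in\Re.$$
The true differential cost transforms in this way (cf. [NHR99]). So does every exact rule that is linear in $g$.

**Proposition 5.** *Let $\alpha=1$, and let $E$ be regular and exact on $S$. Assume either that $E$ is linear in $g$, or that $s\ge3$ and $E$ commutes with shaping. Then, up to constants, $E$ is an aggregation rule, and so is given by a monotone $M$. In the linear case, each $D_x$ is the expectation under a distribution on $I_x$ that does not depend on the policy.*

*Proof:* The case $s=1$ is trivial, so let $s\ge2$. By Prop. 4, $K$ is a simplex, and any two of its vertices are opposite. The mapping $M$ of Prop. 2 satisfies $M0=0$ and $M(y+J)\equiv My+J$ for $J\in S$. In particular, $M(\bar y+\gamma e)=M\bar y$, so Eq. (3) gives $\|My-M\bar y\|\le\|y-\bar y\|$. Replacing $y$ by $y+J$ and varying $J$ over $S$, we see that
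$$\rho=(y-\bar y)-(My-M\bar y)$$
satisfies Eq. (6). Write $My=\Phi r(y)$ and $\Delta_{xz}=r_x-r_z$. Equation (7) becomes
$$\Delta_{xz}(y)-\Delta_{xz}(\bar y)\le\max_{I_x}(y-\bar y)-\min_{I_z}(y-\bar y). \tag{9}$$
Since this also holds with $y$ and $\bar y$ exchanged, $\Delta_{xz}(y)$ depends only on the components of $y$ in $I_x\cup I_z$.

Let $y^x$ equal $y$ on $I_x$ and zero elsewhere. Define $D_x(y)=\Delta_{xz}(y^x)$ for any $z\ne x$. The choice of $z$ is immaterial, because $\Delta_{wz}(y^x)=0$ when $w,z\ne x$. Equation (9) shows that $D_x$ satisfies Eq. (2). If there is a third vertex $w$, then
$$\Delta_{xz}(y)=\Delta_{xz}(y^x+y^z)=\Delta_{xw}(y^x+y^z)-\Delta_{zw}(y^x+y^z)=D_x(y)-D_z(y).$$
If $E$ is linear, the same conclusion follows from the additivity of $\Delta_{xz}$, and $D_x$ is linear. In both cases $My\equiv\Phi D(y)$ for all $y$. $\square$

## V. Discounted Problems and Nonlinear Architectures

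We first show that Prop. 4 tolerates small errors, and that finitely many MDPs suffice to defeat all rules.

Let $\mathcal F$ be a family of MDPs. A rule is *$\eta$-exact on $\mathcal F$* if, for every policy $\mu$ of every member of $\mathcal F$, the vector $E(\mu)$ is within span distance $\eta$ of $S$, and within span distance $\eta$ of any $J\in S$ with $T_\mu J\equiv J$. A failure has *margin $\eta$* if each control selected in it beats its alternatives by at least $\eta$.

**Proposition 6.** *Let $\alpha=1$, and suppose that $K$ is not a simplex. There exist $\eta>0$ and a finite family $\mathcal F$, depending only on $S$, such that every rule that is $\eta$-exact on $\mathcal F$ has a short failure with margin $\eta$ on some member of $\mathcal F$.*

*Proof:* Suppose that each pair $\omega=(\mathcal F,\eta)$ admits a counterexample $E_\omega$, normalized so that $e'E_\omega=0$. Order the pairs by increasing $\mathcal F$ and decreasing $\eta$. We take limits along an ultrafilter that contains all tails of this directed set. No fixed short failure with a fixed positive margin can occur for a set of indices belonging to the ultrafilter.

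We claim that $\lim\|E_\omega(P,g)\|<\infty$ for all $(P,g)$. For $g=0$ this follows from $\eta$-exactness. It therefore suffices to change one component of $g$ at a time. Use the notation of the proof of Prop. 2, with $\omega$ suppressed. Let $u=(c,p)$ and $\bar u=(\bar c,p)$, and suppose that $\lim\|J_u\|<\infty$ and $\lim\|J_{\bar u}\|=\infty$.

Let $\sigma$ be the sign of $\bar c-c$, and let $z=\lim J_{\bar u}/\|J_{\bar u}\|$. Since $z$ is nonconstant and $p$ is positive, some positive distribution $q$ satisfies $\sigma(q-p)'z>0$. Choose $t$ so that $v=(t,q)$ satisfies $\lim\sigma F(u,v)<0$. We also have $\lim\sigma F(\bar u,v)=\infty$. Finally,
$$\sigma F(v,\bar u)-\sigma F(v,u)=|\bar c-c|,$$
so either $\lim\sigma F(v,\bar u)>0$ or $\lim\sigma F(v,u)<0$. For one of the pairs $\{\bar u,v\}$ and $\{u,v\}$, the two values of $F$ therefore have the same sign and are bounded away from zero along the ultrafilter. This is a short failure with a fixed margin, a contradiction that proves the claim.

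The rule $E=\lim E_\omega$ is thus well defined, and it is exact on $S$. By Prop. 4 it has a short failure. This failure is described by finitely many strict inequalities, so it occurs with a fixed margin for a set of indices in the ultrafilter, a contradiction. $\square$

**Proposition 7.** *Suppose that $K$ is not a simplex. There exists $\bar\alpha<1$, depending only on $S$, such that the following hold for every $\alpha\in[\bar\alpha,1]$.*

*(a) Every rule that is exact on $S$ has a short failure.*

*(b) Let $\Sigma\subset\Re^n$ be closed under addition of constants. Suppose that near some point $J^0\in\Sigma$ it is a continuously differentiable submanifold whose tangent space at $J^0$ is $S$. Then every rule that is exact on $\Sigma$ has a short failure.*

*In both cases, if the rule is odd, it has an oscillation of length at most four.*

*Proof:* Take $\mathcal F$ and $\eta$ from Prop. 6. Choose $\bar\alpha\in(0,1)$ so that every transition probability in $\mathcal F$ exceeds $(1-\bar\alpha)/n$. Form a family $\mathcal F_\alpha$ by replacing each distribution $p$ by
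$$p_\alpha=\big(p-(1-\alpha)e/n\big)/\alpha.$$
Then $c+\alpha p_\alpha'J$ and $c+p'J$ differ by a number that is the same for all states and controls. Hence the conclusion of Prop. 6 holds for $\mathcal F_\alpha$ with discount factor $\alpha$. This proves (a).

For (b), suppose that $E$ is exact on $\Sigma$ and has no short failure. For $\epsilon>0$, define
$$E^\epsilon(P,g)=\frac1\epsilon\Big(E\big(P,\,J^0-\alpha PJ^0+\epsilon g\big)-J^0\Big).$$
This transformation only rescales the comparisons between controls. So $E^\epsilon$ has no short failure, and it is exact on $\Sigma^\epsilon=(\Sigma-J^0)/\epsilon$. Let $\tau_\mu<1$ be the span contraction modulus of $P_\mu$. Equation (5) and the triangle inequality give
$$\alpha(1-\tau_\mu)\,\|E^\epsilon(\mu)-J\|\le\|T_\mu J-J\|,\qquad\forall\ J\in\Sigma^\epsilon.$$
Taking $J=0$ shows that $\|E^\epsilon(\mu)\|$ is bounded as $\epsilon\to0$. By tangency, the distance from $E^\epsilon(\mu)$ to $S$ tends to zero.

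If $J\in S$ and $T_\mu J\equiv J$, we apply the same inequality to points of $\Sigma^\epsilon$ that converge to $J$, and obtain $\|E^\epsilon(\mu)-J\|\to0$. Since $\mathcal F_\alpha$ is finite, $E^\epsilon$ is $\eta$-exact on it for small $\epsilon$, a contradiction.

The last assertion follows from the remark on odd rules in Section II. $\square$

Propositions 1 and 7 together give result (b) of Section I. The argument does not estimate $\bar\alpha$ for general $S$, but the next example shows that the threshold need not be close to one.

*Example 2:* Let the states be the points $x\in\{-1,1\}^m$, and let $S$ be spanned by $e$ and the $m$ coordinate functions. Then a regular rule that is exact on $S$ can exist only if
$$\alpha\le1/\kappa_m,\qquad\text{where }\ \kappa_m=2^{-m}\sum_x|x_1+\cdots+x_m|\sim\sqrt{2m/\pi}.$$
To see this, note that $M$ is a retraction onto the span $S_0$ of the coordinate functions. For $d\in S_0$ we have $\max d=-\min d$, so by Eq. (3), $M$ has sup-norm Lipschitz constant at most $1/\alpha$.

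By a theorem of Lindenstrauss ([Lin64]; see [BeL00], Chapter 7), a finite-dimensional subspace that is the image of a Lipschitz retraction is also the image of a linear projection whose norm does not exceed the Lipschitz constant. Averaging this projection over the sign changes of the coordinates does not increase its norm. The average commutes with the sign changes, so it is the orthogonal projection onto $S_0$. This has entries $2^{-m}x'\bar x$ and sup-norm $\kappa_m$, which proves the bound. With three features it excludes all $\alpha>2/3$, and with 21 it excludes all $\alpha\ge0.28$.

## VI. Rules That Only Avoid Oscillation

For rules that are not odd, the second kind of failure cannot be dropped from our results. Let $\alpha<1$, and order $S$ lexicographically by $(e'J,J(1),\ldots,J(n))$. Let $E(\mu)$ be the least element of
$$\{J\in S\mid T_\mu J\le J\}.$$
This set is closed, contains all large constants, and is bounded below by $J_\mu$. So the rule is well defined and exact. If $\mu\to\bar\mu$, then $E(\mu)$ belongs to the corresponding set for $\bar\mu$. The evaluations are therefore nonincreasing in the order, and there is no oscillation. This one-sided idea comes from approximate linear programming [DeV03], and is used in [PeZ11] and [ETB25]. By Prop. 7, the rule has two stable policies on some MDP whenever $K$ is not a simplex and $\alpha\ge\bar\alpha$.

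One reason to want convergence, even to a nonunique limit, is the error bound. If the evaluations have sup-norm error at most $\delta$, convergence improves the performance bound from $2\alpha\delta/(1-\alpha)^2$ to $2\alpha\delta/(1-\alpha)$ [Ber10]. For many features, however, a guarantee of convergence makes $\delta$ larger by a comparable factor in the worst case. A related effect for aggregation with fixed weights appears in [Van06], and our construction is in the spirit of the oscillation examples of [BeT96].

**Proposition 8.** *Let $\alpha<1$. Suppose that the feature vectors of the states on some proper face of $K$, counted with multiplicity, are affinely dependent. If $E$ takes values in $S$, never oscillates, and satisfies*
$$\|E(\mu)-J_\mu\|\le C\min_{J\in S}\|J-J_\mu\|$$
*for all policies $\mu$, then $C\ge1/\big(2(1-\alpha)\big)$.*

*Proof:* Put $\theta=1/(2(1-\alpha))$, and suppose that $C<\theta$. Choose $h\in S$ with $0\le h\le e$, with $h=1$ on the face, and with $h(o)=0$ for some state $o$. Let $q_0$ be the point mass at $o$. By affine dependence, there are distributions $q_1,q_2$ with disjoint supports on the face such that $q_1'J=q_2'J$ for all $J\in S$. Let $g$ be the indicator of the support of $q_1$.

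For $k=1,2$, consider the chain with cost vector $g$ and rows $p_i^k=h(i)q_k+(1-h(i))q_0$. The discounted cost vectors of these chains are
$$J^1=g+\frac{\alpha}{1-\alpha}\,h,\qquad J^2=g.$$
Both are within span distance one of $S$, and
$$(q_1-q_0)'J^1=2\theta,\qquad(q_2-q_0)'J^2=0.$$

For small $\epsilon>0$, give each state $i$ the two controls
$$\mu^1(i)=\big(g(i),\ (1-\epsilon)p_i^1+\epsilon e/n\big),$$
$$\mu^2(i)=\big(g(i)+\alpha\epsilon^2\theta,\ (1-\epsilon)p_i^2+\epsilon e/n-\epsilon^2(q_1-q_0)\big).$$
For $J\in S$, put $X(J)=(q_1-q_0)'J=(q_2-q_0)'J$. Then
$$T_{\mu^2}J-T_{\mu^1}J=\alpha\epsilon^2\big(\theta-X(J)\big)e.$$
As $\epsilon\to0$ we have $J_{\mu^k}\to J^k$. The accuracy assumption therefore gives
$$X\big(E(\mu^1)\big)\ge2\theta-C-o(1)>\theta,\qquad X\big(E(\mu^2)\big)\le C+o(1)<\theta.$$
Hence $\mu^1\to\mu^2\to\mu^1$, a contradiction. $\square$

The assumption on $K$ holds in Example 2 with $m\ge3$. It also holds for every hard aggregation with at least two groups, not all of them single states.

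## VII. Conclusions

We have studied greedy policy iteration with an arbitrary rule for evaluating the current policy. Excluding both oscillation and multiple stable policies forces the rule to solve a one-step equation with a policy-independent mapping. If the rule is also exact on a subspace containing the constants, and the discount factor is close enough to one, the features must be those of aggregation with representative states. Under these assumptions, the limitation of aggregation noted in [Ber10] cannot be removed by designing a better evaluation method.

These results concern guarantees over all MDPs on a state space. They do not say how often failures occur, or how costly they are, in a particular problem such as tetris. They also do not cover features of state-control pairs, multistep lookahead, softened improvement, or evaluation that uses earlier iterations or other controls. A method that is reliable with general features must either use such additional freedom, restrict the class of problems, or give up exactness.

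## References

[BeL00] Benyamini, Y., and Lindenstrauss, J., 2000. Geometric Nonlinear Functional Analysis, Vol. 1, American Mathematical Society, Providence, RI.

[BeT96] Bertsekas, D. P., and Tsitsiklis, J. N., 1996. Neuro-Dynamic Programming, Athena Scientific, Belmont, MA.

[Ber10] Bertsekas, D. P., 2010. "Pathologies of Temporal Difference Methods in Approximate Dynamic Programming," Proc. IEEE Conference on Decision and Control, Atlanta, GA.

[Ber11] Bertsekas, D. P., 2011. "Approximate Policy Iteration: A Survey and Some New Methods," J. of Control Theory and Applications, Vol. 9, pp. 310-335.

[Ber18] Bertsekas, D. P., 2018. "Feature-Based Aggregation and Deep Reinforcement Learning: A Survey and Some New Implementations," arXiv:1804.04577.

[DeV00] de Farias, D. P., and Van Roy, B., 2000. "On the Existence of Fixed Points for Approximate Value Iteration and Temporal-Difference Learning," J. of Optimization Theory and Applications, Vol. 105, pp. 589-608.

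[DeV03] de Farias, D. P., and Van Roy, B., 2003. "The Linear Programming Approach to Approximate Dynamic Programming," Operations Research, Vol. 51, pp. 850-865.

[Dek86] Dekel, E., 1986. "An Axiomatic Characterization of Preferences under Uncertainty: Weakening the Independence Axiom," J. of Economic Theory, Vol. 40, pp. 304-318.

[ETB25] Eshwar, S. R., Thoppe, G., Barua, A., Gopalan, A., and Dalal, G., 2025. "Monotone and Conservative Policy Iteration Beyond the Tabular Case," arXiv:2506.07134.

[Fis88] Fishburn, P. C., 1988. Nonlinear Preference and Utility Theory, Johns Hopkins University Press, Baltimore, MD.

[FrF72] Franchetti, C., and Furi, M., 1972. "Some Characteristic Properties of Real Hilbert Spaces," Rev. Roumaine Math. Pures Appl., Vol. 17, pp. 1045-1048.

[Gor95] Gordon, G. J., 1995. "Stable Function Approximation in Dynamic Programming," Proc. 12th International Conference on Machine Learning.

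[HYM19] Hutter, M., Yang-Zhao, S., and Majeed, S. J., 2019. "Conditions on Features for Temporal Difference-Like Methods to Converge," arXiv:1905.11702.

[KaL02] Kakade, S., and Langford, J., 2002. "Approximately Optimal Approximate Reinforcement Learning," Proc. 19th International Conference on Machine Learning.

[Lin64] Lindenstrauss, J., 1964. "On Nonlinear Projections in Banach Spaces," Michigan Mathematical J., Vol. 11, pp. 263-287.

[NHR99] Ng, A. Y., Harada, D., and Russell, S., 1999. "Policy Invariance under Reward Transformations: Theory and Application to Reward Shaping," Proc. 16th International Conference on Machine Learning.

[PeP02] Perkins, T. J., and Precup, D., 2002. "A Convergent Form of Approximate Policy Iteration," Advances in Neural Information Processing Systems, Vol. 15.

[PeZ11] Petrik, M., and Zilberstein, S., 2011. "Robust Approximate Bilinear Programming for Value Function Approximation," J. of Machine Learning Research, Vol. 12, pp. 3027-3063.

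[Put94] Puterman, M. L., 1994. Markov Decision Processes: Discrete Stochastic Dynamic Programming, J. Wiley, NY.

[TsV96] Tsitsiklis, J. N., and Van Roy, B., 1996. "Feature-Based Methods for Large-Scale Dynamic Programming," Machine Learning, Vol. 22, pp. 59-94.

[TsV97] Tsitsiklis, J. N., and Van Roy, B., 1997. "An Analysis of Temporal-Difference Learning with Function Approximation," IEEE Trans. on Automatic Control, Vol. 42, pp. 674-690.

[Van06] Van Roy, B., 2006. "Performance Loss Bounds for Approximate Value Iteration with State Aggregation," Math. of Operations Research, Vol. 31, pp. 234-244.

[YoS20] Young, K., and Sutton, R. S., 2020. "Understanding the Pathologies of Approximate Policy Evaluation when Combined with Greedification in Reinforcement Learning," arXiv:2010.15268.
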